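\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\N}{{\mathbb N}}
\newcommand{\ind}[1]{{\mathbf 1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Fixed-Point Theorem \\
for Pull-Based Flow Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Pull-based flow assignment balances the load in a data center by means
of two thresholds $l<h$ on the number of flows at a server.
A theorem of Liang and Borst states that, when the load per server
satisfies $l\le\rho<h$, the mean-field equations have a unique fixed
point, which is a Poisson distribution truncated to $\{l,\dots,h\}$.
Their derivation distinguishes several cases and relies on properties of
auxiliary Erlang loss systems.

We give a short, self-contained proof.
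The dispatching rule is written as a single formula, and existence and
uniqueness are read off from one sum whose terms are all monotone.
The same proof covers every positive load and any set of thresholds.
For $0<\rho<h<\infty$, the method also solves the two flow transfer
schemes of Liang and Borst together.
It confirms their formula for transfer to the least-loaded server, and
shows that their formula for transfer to an inviting server needs an
extra condition, which we determine exactly.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many applications in data centers require all packets of a flow to be
handled by one server.
Under this stickiness requirement the dispatcher has to balance entire
flows, and the packet delay is governed by the distribution of the number
of flows per server.
In large systems, that distribution is commonly approximated by a fixed
point of mean-field equations.
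This approach is well established for power-of-$d$ policies
\cite{Mitzenmacher01,VDK96} and for pull-based policies
\cite{Lu11,Stolyar15}.

Liang and Borst~\cite{LB17} applied it to flow assignment.
Their central fixed-point result \cite[Theorem~2]{LB17} concerns a
pull-based scheme with thresholds $l<h$ and load $l\le\rho<h$.
It identifies the unique fixed point as a Poisson distribution truncated
to $\{l,\dots,h\}$, whose parameter is the unique root of a scalar
equation.
Their proof first argues informally which of three dispatching cases
prevails in equilibrium.
It then interprets the solution as an Erlang loss system with dummy
users, and invokes the monotonicity and the limits of the traffic carried
by that system.
Two schemes that transfer flows away from full servers are handled by
separate calculations \cite[Theorems~3 and~4]{LB17}.

Several related policies have been analyzed.
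Mukherjee et al.~\cite{MBLW16} obtained the fluid limit and the fixed
point of Join-the-Shortest-Queue (JSQ) in the same model.
Goldsztajn et al.~\cite{GBLMW20} treated the pull-based scheme with
$h=l+1$.
They proved global convergence for $l=\lfloor\rho\rfloor$ and constructed
equilibria for badly chosen thresholds.
Wider gaps, with thresholds that are learned online, are studied
in~\cite{GBL20}.
Horv\'ath et al.~\cite{HSV19} analyzed a policy with one threshold per
server under limited processor sharing.
For a retrial policy in a loss system, Cuesta et al.~\cite{CJPB26}
recently proved uniqueness of the fixed point by bounding the derivative
of the Erlang loss formula.

This paper gives a simpler proof of \cite[Theorem~2]{LB17}.
The thresholds cut the possible numbers of flows into blocks, and the
dispatcher always serves the lowest occupied block.
Hence all dispatching cases are instances of one formula, and none has to
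be selected in advance.
The remaining scalar equation can be scaled so that it is monotone term
by term, which removes the need for a loss system.
The proof applies without change to every $\rho>0$ and to JSQ.
For $\rho<h<\infty$, the same steps give one theorem for both transfer
schemes.
It implies \cite[Theorem~4]{LB17} and corrects \cite[Theorem~3]{LB17},
which fails for some $l\le\rho<h$.

Section~\ref{sec:prelim} describes the model and the dispatching formula.
Section~\ref{sec:perfect} contains the main theorem with its complete
proof.
The transfer schemes are treated in Section~\ref{sec:violation} and
illustrated in Section~\ref{sec:examples}.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Model Description}

We use the model of~\cite{LB17}.
Flows arrive at $n$ identical servers in a Poisson stream of rate
$n\lambda$.
Their durations are independent exponential variables of mean~$\beta$,
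and $\rho=\lambda\beta>0$ is the load per server.

A mean-field state is a probability distribution $p$ on
$\N=\{0,1,\dots\}$, where $p_i$ is the fraction of servers holding
$i$~flows.
We write
\[
s_i=\sum_{j\ge i}p_j,\qquad M(p)=\sum_{i\ge0}ip_i,
\]
and set $p_\infty=s_\infty=0$.
A scheme is specified by the probabilities $q_i(p)$ that a new flow ends
up at a server holding $i$~flows.
The state $p$ is a \emph{fixed point} if
\begin{equation}
\label{eq:fp}
ip_i=\rho\,q_{i-1}(p),\qquad i\ge1.
\end{equation}
Like the theorems of~\cite{LB17}, our results are statements about the
solutions of~\eqref{eq:fp}.
We do not address convergence of the finite systems as $n\to\infty$.

For each scheme below, the $q_i(p)$ sum to one.
Summing~\eqref{eq:fp} therefore shows that
\emph{every fixed point has mean $M(p)=\rho$}.

\subsection{Dispatching by Blocks}

Fix a set of thresholds $T\subseteq\N\cup\{\infty\}$ containing $0$
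and~$\infty$.
A \emph{block} is an interval $[a,b)$ between consecutive elements
of~$T$.
The \emph{active block} of a state $p$ is the block containing
$\min\{i:p_i>0\}$.

Consider the rule that sends a flow to a uniformly chosen server in the
lowest occupied block, and suppose that it is offered a load~$y\ge0$.
Let $[a,b)$ be the active block.
Servers drop from $a$ to $a-1$ flows at rate $ap_a/\beta$ and are
refilled first.
Any load left over is spread evenly over the servers in the block.
The load sent to servers with $i\ge0$ flows is thus defined as
\begin{equation}
\label{eq:rule}
r_i(y,p)=
\begin{cases}
\min\{y,ap_a\}, & i=a-1,\\[1mm]
\dfrac{(y-ap_a)^+}{1-s_b}\,p_i, & a\le i<b,\\[2mm]
0, & \text{otherwise}.
\end{cases}
\end{equation}
Since $s_a=1$ and $s_b<1$, these numbers are well defined and sum to~$y$.

\section{Load Balancing with Perfect Stickiness}
\label{sec:perfect}

\subsubsection*{Pull-based flow assignment}

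Scheme~(II) of~\cite{LB17} has thresholds $0\le l<h\le\infty$.
It prefers servers with fewer than $l$ flows, then servers with fewer
than $h$ flows, and otherwise uses any server.
Its assignment probabilities are
\begin{equation}
\label{eq:pull}
\rho\,q_i(p)=r_i(\rho,p)
\end{equation}
with $T=\{0,l,h,\infty\}$.
Indeed, Cases (i), (ii) and (iii) of \cite[Section~IV]{LB17} are
formula~\eqref{eq:rule} for the active blocks $[0,l)$, $[l,h)$ and
$[h,\infty)$, and the sub-cases there are the two values of the minimum.

For a block $[a,b)$ and $\sigma\ge0$, let $\pi=\pi(\sigma)$ be the
truncated Poisson distribution
\begin{equation}
\label{eq:pi}
\pi_i=\frac{\sigma^{i-a}/i!}{\sum_{j=a}^{b}\sigma^{j-a}/j!},
\qquad a\le i\le b,
\end{equation}
with $\pi_i=0$ elsewhere.
Here $i$ and $j$ are integers, also when $b=\infty$, and $\pi(0)$ is the
point mass at~$a$.
This is the only distribution supported in $[a,b]$ that satisfies
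\begin{equation}
\label{eq:rec}
i\pi_i=\sigma\pi_{i-1},\qquad a<i\le b.
\end{equation}
Summing~\eqref{eq:rec} gives its mean:
\begin{equation}
\label{eq:mean}
M(\pi)=\sigma(1-\pi_b)+a\pi_a.
\end{equation}

\begin{theorem}
\label{thm:pull}
Let $\rho>0$, let $T$ be any set of thresholds, and let $[a,b)$ be the
block containing~$\rho$.
Then the equation
\begin{equation}
\label{eq:root}
\sigma[1-\pi_b(\sigma)]+a\pi_a(\sigma)=\rho
\end{equation}
has exactly one root $\sigma\ge0$, and $\pi(\sigma)$ is the unique fixed
point of scheme~\eqref{eq:pull}.
\end{theorem}

\begin{proof}
By~\eqref{eq:mean}, equation~\eqref{eq:root} says that $\pi(\sigma)$ has
mean~$\rho$.

\textbf{Every fixed point comes from a root.}
Let $p$ be a fixed point, with active block $[a',b')$.
By~\eqref{eq:rule}, equations~\eqref{eq:fp} give $p_i=0$ for $i>b'$, and
$ip_i=\sigma p_{i-1}$ for $a'<i\le b'$ with a constant $\sigma\ge0$.
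So $p$ is the distribution~\eqref{eq:pi} for that block, and its mean
lies in $[a',b')$.
As the mean is~$\rho$, the block is $[a,b)$ and $\sigma$
solves~\eqref{eq:root}.

\textbf{Every root gives a fixed point.}
The state $\pi=\pi(\sigma)$ has active block $[a,b)$ and $s_b=\pi_b$.
Insert $\rho-a\pi_a=\sigma(1-\pi_b)\ge0$ into~\eqref{eq:rule}.
Then $r_{i-1}(\rho,\pi)$ equals $a\pi_a$ for $i=a$, equals
$\sigma\pi_{i-1}$ for $a<i\le b$, and vanishes otherwise.
In each case this is $i\pi_i$.

\textbf{There is exactly one root.}
The mean of $\pi(\sigma)$ is $a$ for $\sigma=0$ and exceeds $a$ for
$\sigma>0$, which settles $\rho=a$.
For $\rho>a$ we seek $\sigma>0$ with $\sum_i(i-\rho)\pi_i=0$.
After multiplication by a positive factor, this reads
\begin{equation}
\label{eq:key}
\sum_{i=a}^{b}\frac{(i-\rho)\,\sigma^{\,i-\rho}}{i!}=0.
\end{equation}
The left side is continuous on $(0,\infty)$, being $\sigma^{-\rho}$ times
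an everywhere convergent power series.
Each nonzero term is strictly increasing, because its coefficient and its
exponent have the same sign.
The term $i=a$ tends to $-\infty$ as $\sigma\downarrow0$, and the term
$i=\lfloor\rho\rfloor+1$ tends to $+\infty$ as $\sigma\to\infty$.
Hence the sum increases strictly from $-\infty$ to $+\infty$, and
vanishes exactly once.
\end{proof}

For $T=\{0,l,h,\infty\}$ and $l\le\rho<h$ the block is $[l,h)$, and
Theorem~\ref{thm:pull} is \cite[Theorem~2]{LB17}.
There~\eqref{eq:pi} is written as
$f_\sigma(i)/(F_\sigma(h)-F_\sigma(l-1))$, with $f_\sigma$ and $F_\sigma$
the Poisson mass and distribution functions.
At $\rho=l$ the root is $\sigma=0$, and that quotient must be read as its
limit, the point mass at~$l$.

The blocks $[0,l)$ and $[h,\infty)$ give the two other load regimes,
which are worked out separately in \cite[Appendix~A]{LB17}.
For $T=\N\cup\{\infty\}$, formula~\eqref{eq:pull} gives the JSQ
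assignment probabilities of \cite[Section~2.2]{MBLW16}.
The fixed point is then the distribution on
$\{\lfloor\rho\rfloor,\lfloor\rho\rfloor+1\}$ with mean~$\rho$, which is
\cite[Corollary~1]{LB17}.

\medskip
\noindent\textbf{Relation to earlier arguments.}
The recursion~\eqref{eq:rec}, the identity~\eqref{eq:mean} and the fact
that the mean is~$\rho$ all appear in~\cite{LB17}.
The scaling in~\eqref{eq:key} is the classical device behind Descartes'
rule of signs for one sign change.
It takes the place of the loss system in~\cite{LB17}, whose monotonicity
is asserted there and would usually be proved by differentiating the mean
of an exponential family.
The block formula~\eqref{eq:rule} takes the place of the case analysis.
It also shows, with no further argument, that the other dispatching cases
contain no fixed point, as uniqueness requires.

\medskip
\noindent\textbf{Power-of-$d$ assignment.}
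The tail bound in \cite[Theorem~1]{LB17} already has a short proof, which
we only recall.
Here $q_{i-1}=s_{i-1}^d-s_i^d$, so summing~\eqref{eq:fp} from $i$ onward
gives $is_i\le\rho s_{i-1}^d$.
With $k=\lfloor\rho\rfloor$, iteration from $s_k\le1$ yields
$s_{k+j}\le(\rho/(k+1))^{1+d+\dots+d^{j-1}}$ for $j\ge1$.

\section{Load Balancing with Stickiness Violation}
\label{sec:violation}

\subsubsection*{Random assignment with flow transfer}

Now each flow first picks a server at random.
If that server has $h$ or more flows, where $h\in T$ is finite, the flow
is transferred by the block rule.
The transferred load is $\rho s_h$, so
\begin{equation}
\label{eq:transfer}
\rho\,q_i(p)=\rho p_i\ind{i<h}+r_i(\rho s_h,p).
\end{equation}
For $T=\{0,l,h,\infty\}$, these are the probabilities listed in
\cite[Section~V]{LB17} for Scheme~(IV), transfer to a server with an
invite message.
For $T=\N\cup\{\infty\}$, they are those listed for Scheme~(V), transfer
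to the least-loaded server.

Assume $\rho<h$, and define, as in \cite[Theorem~4]{LB17},
\[
i^*=\min\{i:w_i>w_h\},\qquad\text{where } w_i=\rho^i/i!.
\]
The weights $w_i$ are nondecreasing up to $\lfloor\rho\rfloor$ and
strictly decreasing from there on.
Their maximum is attained at $\lceil\rho\rceil-1$ and exceeds~$w_h$.
So $i^*$ exists and $i^*<\rho$.

\begin{theorem}
\label{thm:transfer}
Assume $0<\rho<h<\infty$ and $h\in T$, and let $[a,b)$ be the block
containing~$i^*$.
Then scheme~\eqref{eq:transfer} has a unique fixed point, namely
\begin{equation}
\label{eq:tilt}
p_i=
\begin{cases}
C\,w_i\,z^{\min\{i,b\}}, & a\le i\le h,\\
0, & \text{otherwise},
\end{cases}
\end{equation}
where $C$ is the normalizing constant and $z$ is the unique number in
$[1,\infty)$ for which $M(p)=\rho$.
\end{theorem}

The proof follows that of Theorem~\ref{thm:pull} and is given in the
Appendix.
We now specialize the result to the two schemes.

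\begin{corollary}
\label{cor:IV}
Assume $\rho>0$ and $l\le\rho<h<\infty$.
Schemes (IV) and (II) have the same fixed point if and only if
$l\le i^*$.
\end{corollary}

\begin{proof}
If $l\le i^*$, the block of $i^*$ is $[l,h)$.
Then~\eqref{eq:tilt} is $\pi(\rho z)$ and has mean~$\rho$, so it is the
fixed point of Theorem~\ref{thm:pull}.
If $l>i^*$, the block is $[0,l)$, and~\eqref{eq:tilt} has positive mass
below~$l$.
\end{proof}

In \cite[Theorem~3]{LB17} the two fixed points are claimed to agree for
all $l\le\rho<h$.
The proof there takes $[l,h)$ to be the active block.
When $l>i^*$, however, transfers are too rare to refill all the servers
that drop below~$l$.

\begin{corollary}
\label{cor:V}
Assume $0<\rho<h<\infty$.
The unique fixed point of Scheme~(V) is the probability distribution on
$\{i^*,\dots,h\}$ with $p_i=p_hw_i/w_h$ for $i^*<i\le h$ and
\[
p_{i^*}=\frac{\rho p_h}{\rho-i^*}\Big(\frac{w_{i^*}}{w_h}-1\Big).
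\]
\end{corollary}

\begin{proof}
Here $b=i^*+1$, so~\eqref{eq:tilt} gives $p_i$ for $i>i^*$.
With $w_{-1}=0$ we have $(i-\rho)w_i=\rho(w_{i-1}-w_i)$, and hence
\begin{equation}
\label{eq:tele}
\sum_{i=j}^{h}(i-\rho)w_i=\rho(w_{j-1}-w_h),\qquad 0\le j\le h.
\end{equation}
Taking $j=i^*+1$ turns the condition $M(p)=\rho$ into
$(\rho-i^*)p_{i^*}=\rho(w_{i^*}-w_h)p_h/w_h$.
\end{proof}

Corollary~\ref{cor:V} is \cite[Theorem~4]{LB17}, with $p_h$ determined by
normalization.

\section{Numerical Examples}
\label{sec:examples}

A counterexample to \cite[Theorem~3]{LB17} can be checked by hand.
Take $l=1$, $h=2$ and $\rho=6/5$, so that $i^*=0$.
The fixed point of Scheme~(II) is $(p_0,p_1,p_2)=(0,4/5,1/5)$.
Under Scheme~(IV), equation~\eqref{eq:fp} for $i=1$ would read $4/5=6/25$
in this state.
The actual fixed point is $(7,30,18)/55$, which satisfies
$p_1=\rho(p_0+p_2)$ and $2p_2=\rho p_1$.

The flow distribution simulated for Scheme~(IV) in~\cite{LB17} has
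$\rho=150$, $l=140$ and $h=160$.
Pairing the factors in each denominator from both ends shows that
\[
\frac{w_{160}}{w_{140}}=\frac{150^{20}}{141\cdots160}<1<
\frac{150^{21}}{140\cdots160}=\frac{w_{160}}{w_{139}}.
\]
Thus $i^*=140$.
The formula of~\cite{LB17} is correct for that experiment, but would fail
for $l=141$.

\section{Conclusion}
\label{sec:conclusion}

The fixed point of pull-based flow assignment is a truncated Poisson
distribution on the block that contains the load, and a termwise monotone
equation determines its parameter.
For the transfer schemes with $\rho<h<\infty$, the block that contains
$i^*$ plays the corresponding role.
Transfer to an inviting server therefore reproduces the pull-based fixed
point for $l\le\rho<h<\infty$ exactly when $l\le i^*$.

\appendix[Proof of Theorem~\ref{thm:transfer}]

For any block $[a,b)$ with $b\le h$ and any $z\ge1$, call the
distribution~\eqref{eq:tilt} a \emph{candidate}.
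It is the only distribution on $\{a,\dots,h\}$ that satisfies
\begin{equation}
\label{eq:rec2}
ip_i=\rho p_{i-1}+\rho(z-1)p_{i-1}\ind{i\le b}
\end{equation}
for $a<i\le h$.

\medskip
\noindent\textbf{The fixed points are the candidates of mean~$\rho$.}
A fixed point $p$ has mean $\rho<h$, so its active block $[a,b)$ has
$b\le h$.
By~\eqref{eq:rule} and~\eqref{eq:transfer}, equations~\eqref{eq:fp} give
$p_i=0$ for $i>h$, and take the form~\eqref{eq:rec2} with some $z\ge1$
for $a<i\le h$.
So $p$ is a candidate.

Conversely, let $p$ be a candidate of mean~$\rho$.
Its active block is $[a,b)$, and $s_h=p_h$.
Summing~\eqref{eq:rec2} gives
\[
\rho p_h-ap_a=\rho(z-1)(1-s_b)\ge0.
\]
Hence $r_{i-1}(\rho p_h,p)$ equals $ap_a$ for $i=a$, equals
$\rho(z-1)p_{i-1}$ for $a<i\le b$, and vanishes otherwise.
Together with~\eqref{eq:rec2}, this gives~\eqref{eq:fp} for all $i\ge1$.

\medskip
\noindent\textbf{Exactly one candidate has mean~$\rho$.}
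The mean of a candidate exceeds~$a$, so only blocks with $a<\rho$ matter.
All such blocks have $b\le h$, and the block of $i^*$ is among them.
For such a block, the mean is $\rho$ if and only if
\[
\Psi(z):=\sum_{i=a}^{h}(i-\rho)\,w_i\,
z^{\min\{i,b\}-\min\{\rho,b\}}=0.
\]
In no term do the coefficient and the exponent have opposite signs, and
for $i=a$ both are negative.
So $\Psi$ is continuous and strictly increasing.
It has a root in $[1,\infty)$, necessarily unique, if and only if
\[
\Psi(1)\le0<\Psi(\infty).
\]

Since the weights are nondecreasing up to $\lfloor\rho\rfloor$, an
integer $0\le j\le\rho$ satisfies $w_{j-1}\le w_h$ if and only if
$j\le i^*$.
By~\eqref{eq:tele}, $\Psi(1)=\rho(w_{a-1}-w_h)$, so the first inequality
is equivalent to $a\le i^*$.

The second inequality is equivalent to $b>i^*$.
If $b\le\rho$, this follows in the same way, because the terms with $i<b$
vanish in the limit and $\Psi(\infty)=\rho(w_{b-1}-w_h)$.
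If $b>\rho$, both statements hold, because $i^*<\rho$ and the term $i=h$
tends to~$+\infty$.

Thus a root exists precisely for the block with $a\le i^*<b$.
\hfill$\square$

\end{document}
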